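# The Tradeoff between Time and Accuracy in Convex-area-wise Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Convex-Area-wise Linear Regression (CALR) on $n$ arbitrary points of $\mathbb R^d$, with $d\ge2$ fixed and Gaussian noise. For every budget $n\le T\le n^d$ and fixed $\eta>0$, an algorithm running in $O(Tn^\eta)$ time reaches mean squared error $\sigma^2sn^\eta/\sqrt{nT^{1/d}}$ when the underlying function has $s\le T^{1/d}$ simplicial pieces. The pieces may have any orientation. No separability is assumed, $s$ is not given, and the model may be misspecified. Almost linear time thus gives the rate $n^{-1/2-1/(2d)}$, up to the factor $sn^\eta$. A matching lower bound is proved for statistical query algorithms: with $T$ queries the error is $\Omega(\sigma^2/\sqrt{nT^{1/d}\log n})$, even for one convex area. The exponent is therefore optimal in that model for every budget.

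## 1 Introduction

Multiple-model linear regression describes a dataset by several linear functions, each acting on its own region. In the CALR model of Lyu and Li [13], the regions are disjoint convex polyhedra, and a default function acts on the remaining space. The model is easy to interpret, but its boundaries are hard to find because they can point in any direction.

The existing methods leave the following gaps.

1. The polynomial-time algorithms of [13] need a separable dataset, which is fitted almost exactly by well-separated functions. That paper asks for a linear-time approximation, for an algorithm without separability, and for a way to choose the number of areas.
2. The nearly linear-time algorithms of [1,8] reach error $\tilde O(\sqrt{k/n})$ for $k$ pieces, but the pieces must be intervals or axis-parallel boxes. The decision-tree bounds of [4] concern boxes on a lattice. Wedgelets [9] allow oblique edges, but on a pixel grid.
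3. For arbitrary points and directions, the best single halfspace can be found to additive error $\epsilon$ in $\tilde O(n+\epsilon^{-d})$ time [14]. In nearly linear time this gives accuracy only about $n^{-1/d}$.
4. Exhaustive least squares reaches error $\tilde O(1/n)$ for a fixed number of bounding hyperplanes, but takes time polynomial of high degree. These works do not say how much accuracy a faster algorithm must give up.

This paper shows that, for a fixed number of pieces, time $n^c$ corresponds to error $n^{-(d+c)/(2d)}$ for all $1\le c\le d$, up to arbitrarily small powers of $n$. Its contributions are the following.

- An algorithm fastCALR attains this curve on every set of points. It needs no separability, adapts to the number of pieces, and competes with the best piecewise linear approximation of an arbitrary function (Theorem 1). In the plane, almost linear time gives error about $n^{-3/4}$.
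- The fitted values can be turned into an explicit model with disjoint convex areas, whose number is chosen from the data. Unknown noise variance is also treated (Theorem 2).
- No statistical query algorithm beats the curve (Theorem 3). Since fastCALR also works in that model, the two bounds match. In particular, error $n^{-1+o(1)}$ needs $n^{d-o(1)}$ queries.

The exponent has a simple source. In time $T$ one can locate all hyperplanes up to strips of about $n/T^{1/d}$ points. The sum of squared residuals in such a strip fluctuates by only $\sigma^2\sqrt{n/T^{1/d}}$. A strip carrying more error than this is noticed and given more weight, which makes the next strips thinner there.

Several ingredients come from earlier work. Centered squared residuals are used in [1,8], and thick strips are used to detect thin structures in [2]. The reweighting follows Clarkson [7], and the packing step follows Luby and Nisan [12]. The geometric structure combines range searching [5,15] with a recursion like that of the fast Radon transform [3]. The lower bound uses the average-correlation method of [10].

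Section 2 defines the problem. Section 3 presents the algorithms, their analysis and the lower bound, and Section 4 concludes. The appendices contain the geometric construction and the proof of Theorem 2.

## 2 Preliminaries and Problem Definition

Throughout, $d\ge2$ and $\eta,\epsilon\in(0,1)$ are fixed, hidden constants may depend on them, and $n$ is sufficiently large. Logarithms have base 2 and $\|\cdot\|$ is the Euclidean norm. Elementary real operations and random draws have unit cost. "W.h.p." means with probability $1-n^{-c}$ for any prescribed constant $c$.

The points $x_1,\dots,x_n\in\mathbb R^d$ form the *design*. A function is identified with its vector of values on the design, and $\mathbf 1_S$ is the indicator of $S$. Inequalities between vectors are coordinatewise.

### 2.1 Convex-area-wise Linear Functions and Their Size

**Definition 1 (CALF [13]).** A convex-area-wise linear function $f_H$ is given by disjoint closed convex polyhedra $C_1,\dots,C_M$ and affine functions $f_0,\dots,f_M$. It equals $f_j$ on $C_j$ and $f_0$ elsewhere.

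**Definition 2 (Size).** A *$k$-area* is an intersection of at most $k$ sets of the forms $\{h>0\}$, $\{h\ge0\}$, $\{h=0\}$, with $h$ affine. A function $g$ belongs to $\mathcal F_s$ if there are at most $s$ $(d+1)$-areas such that every design point lies in exactly one of them, and $g$ agrees with an affine function on the design points of each.

Three standard results are used without proof. A *cone* here is the set of strictly positive combinations of some linearly independent *generators*.

**Lemma 1.**

(1) (Triangulated arrangements [6].) Given $m$ linear forms on $\mathbb R^{d+1}$, one can partition $\mathbb R^{d+1}$ in $m^{O(1)}$ time into $O(m^d)$ cones, on each of which every form has constant sign.

(2) (Nets [11].) Let $k$ be fixed and $r\ge1$. For any distribution on the design, $O(r\log n)$ independent samples w.h.p. meet every $k$-area of probability at least $1/r$.

(3) (Partition theorem [15].) Let $Y$ consist of at most $m$ points, not necessarily distinct, and let $1\le\rho\le m/4$. For any fixed $\delta>0$, one can split $Y$ in $O(m^{1+\delta})$ time into $O(\rho)$ classes of at most $m/\rho$ points, each enclosed in a relatively open simplex. Every hyperplane crosses, that is, meets without containing, $O(\rho^{1-1/d})$ of the simplices.

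Restricting (1) to $\{1\}\times\mathbb R^d$ splits the arrangement of $m$ hyperplanes into $O(m^d)$ $(d+1)$-areas. So a CALF with $m$ bounding hyperplanes in total has size $O(m^d)$.

Part (1) also has a dual use. Given a set $N$ of points, apply it to the forms $h\mapsto h(x)$, $x\in N$, on the space of affine functions. Call the resulting cones the *cones of $N$*. A *wedge* is a set $\{u>0>u'\}$, where $u,u'$ are generators of the same cone. Two facts follow directly.

- **(W1)** No wedge contains a point of $N$.
- **(W2)** If $h$ lies in a cone and $x$ lies in none of its wedges, then the signs of its generators at $x$ determine the sign of $h(x)$.

### 2.2 The Regression Problem

**Definition 3 (CALR estimation).**

**Input:** A dataset $\boldsymbol{DS}=\{(x_i,y_i)\}_{i=1}^n$, a noise level $\sigma>0$ and a budget $T$. Here $y=f+\xi$, where $f\in\mathbb R^n$ is unknown and the $\xi_i$ are independent $N(0,\sigma^2)$ variables.

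**Output:** Fitted values $\hat f$ with small $\mathrm{MSE}(\hat f)=\frac1n\|\hat f-f\|^2$.

The noise model is that of [13], and the error measure is that of [1,8]. From now on $f_i$ denotes the $i$-th coordinate of $f$.

### 2.3 The Statistical Query Version of CALR

**Definition 4 (SQ algorithm).** A statistical query algorithm knows the design and $\sigma$, but does not see $y$. A query is a statistic $\Phi=\sum_i\phi_i(y_i)$, with each $\phi_i$ measurable and of polynomial growth. The oracle may answer with any number within $\sqrt{\operatorname{Var}\Phi}$ of $\mathbb E\Phi$.

This is the fixed-design form of the oracle $\mathrm{VSTAT}(n)$ of [10]. It gives each statistic the precision that the dataset itself would give.

The algorithms need only two kinds of estimate, with an accuracy parameter $\beta$.

- A *linear estimate* gives $\langle b,f\rangle$ within $\beta\|b\|$, for a chosen vector $b$.
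- A *quadratic estimate* gives $Q=\sum_i z_i(f_i-p_i)^2$ within $Q/2+\beta^2\|z\|$, for chosen vectors $p$ and $z\ge0$.

**Lemma 2.** One statistical query provides either estimate with $\beta=2\sigma$. Given $y$ instead, $R$ adaptive batches containing $n^{O(1)}$ estimates in total can be answered w.h.p. with $\beta^2=O(R\sigma^2\log n)$.

*Proof.* Use the statistics $\langle b,y\rangle$ and $\sum_i z_i((y_i-p_i)^2-\sigma^2)$. The first has standard deviation $\sigma\|b\|$. The second has mean $Q$ and standard deviation at most
$$2\sigma\sqrt{\|z\|Q}+\sqrt2\sigma^2\|z\|\le Q/2+4\sigma^2\|z\|.$$

Given $y$, apply Gaussian data thinning [16]. Draw independent $\chi^1,\dots,\chi^R\sim N(0,R\sigma^2I)$ with average $\bar\chi$, and put $y^r=y+\chi^r-\bar\chi$. The cross-covariances vanish, so the $y^r$ are independent $N(f,R\sigma^2I)$ vectors. Answer batch $r$ by the same statistics, with $y^r$ and $R\sigma^2$ in place of $y$ and $\sigma^2$.

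The vector $\zeta=y^r-f$ is independent of the requests in batch $r$. The linear bound is a Gaussian tail bound. The quadratic error is
$$2\sum_i z_i(f_i-p_i)\zeta_i+\sum_i z_i(\zeta_i^2-R\sigma^2).$$
By the Gaussian and Bernstein tail bounds, w.h.p. this is $O\big(\sqrt{R\sigma^2\|z\|Q\log n}+R\sigma^2\|z\|\log n\big)$. The AM–GM inequality and a union bound finish the proof. ∎

## 3 Algorithm and Analysis

The first sub-algorithm, bracket, approximates all $(d+1)$-areas at once by a list $\mathcal A$ of *inner vectors* and a list $\mathcal Z$ of *border vectors*. The vectors are stored implicitly. Appendix A gives the construction and proves the following lemma.

**Lemma 3.** Let $\Lambda=n^\kappa$ for a fixed $\kappa\in(0,1)$, let $n^{1/d}\le t\le n^2$, and let $w\in\mathbb R^n$ be positive. In $O(\Lambda t^d)$ time, bracket$(w,t)$ produces lists $\mathcal A,\mathcal Z$ of $O(\Lambda t^d)$ nonnegative vectors, whose nonzero entries are at least $1/n$. W.h.p. they have these properties.

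- **(P1)** The inner products of a given vector with all listed vectors can be computed in $O(\Lambda t^d)$ time. So can any linear combination of the listed vectors.
- **(P2)** Every $a\in\mathcal A$ satisfies $a\le\mathbf 1$. Every $z\in\mathcal Z$ satisfies $\langle z,w\rangle\le\Lambda\|w\|_1/t$ and $\|z\|\le\Lambda\sqrt{n/t}$.
- **(P3)** For every $(d+1)$-area $\Delta$, there are sublists $\mathcal A_\Delta,\mathcal Z_\Delta$, each of length at most $\Lambda$, with
$$\sum_{a\in\mathcal A_\Delta}a\ \le\ \mathbf 1_\Delta\ \le\ \sum_{a\in\mathcal A_\Delta}a+\sum_{z\in\mathcal Z_\Delta}z.$$

### 3.1 The Algorithm fastCALR

Assume in this subsection that the conclusions of Lemmas 2 and 3 hold. Let $p$ be the current fit, and let $\nu_i=(f_i-p_i)^2$ be its unknown error at $x_i$. For a set $U$ of indices, write
$$\nu(U)=\sum_{i\in U}\nu_i,\qquad w(U)=\sum_{i\in U}w_i,\qquad Q_U(z)=\sum_{i\notin U}z_i\nu_i.$$

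The sub-algorithm cover finds a set $U$ of small weight, outside which no border carries much error.

**Algorithm 1: cover$(p,\mathcal Z,\tau)$**

1. Make every $z\in\mathcal Z$ active, with $\lambda_z=1/|\mathcal Z|$.
2. Repeat $\lceil\log(n|\mathcal Z|)\rceil$ times:
   - Set $\ell=\sum_z\lambda_z z$ and $U=\{i:\ell_i\ge1\}$.
   - Obtain a quadratic estimate of $Q_U(z)$ for every active $z$.
   - If the estimate exceeds $2\tau$, double $\lambda_z$. Otherwise deactivate $z$.
3. Recompute $\ell$ and $U$, and return $U$.

**Lemma 4.** If $\|\nu\|_1\le E$ and $\tau\ge2\beta^2\Lambda\sqrt{n/t}$, the output satisfies
$$Q_U(z)\le5\tau\quad\text{for all }z\in\mathcal Z,\qquad w(U)\le\Big(1+\frac{2E}\tau\Big)\frac{\Lambda\|w\|_1}{t}.$$

*Proof.* By (P2), each estimate has error at most $Q_U(z)/2+\tau/2$. So $Q_U(z)\le5\tau$ when $z$ is deactivated, and this persists because $U$ only grows. A vector that is never deactivated ends with $\lambda_z\ge n$, so its support lies in $U$.

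Whenever $\lambda_z$ is doubled, $Q_U(z)>\tau$. Writing $\delta$ for the increase in one round, we get
$$\tau\sum_z\delta\lambda_z\le\sum_{i\notin U}\nu_i\,\delta\ell_i.$$
Each $\ell_i$ at most doubles in a round. Its total increase over the rounds that start with $i\notin U$ is therefore at most 2. Hence $\sum_z\lambda_z\le1+2E/\tau$ at the end. Finally, $w(U)\le\langle\ell,w\rangle$, and (P2) applies. ∎

The sub-algorithm refit improves $p$ on many inner vectors at once. For $a\in\mathcal A$, let $\langle u,v\rangle_a=\sum_i a_iu_iv_i$, with seminorm $\|\cdot\|_a$. Let $V$ be the span of $p$ and the affine functions, and let $\pi_a$ be an orthogonal projection of $f$ on $V$ for this product.

Choose a basis of $V$ that is orthonormal modulo vectors of seminorm zero. It has at most $d+2$ members $\psi$. Each coefficient $\langle\psi,f\rangle_a$ has a linear estimate with error at most $\beta$, since $\sum_i a_i^2\psi_i^2\le1$. This gives $u_a\in V$ with
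$$\|u_a-\pi_a\|_a\le\beta_1:=\beta\sqrt{d+2}.$$
Put $q=\lceil\log(8n)\rceil$ and $\theta=1/(36(q+1))$.

**Algorithm 2: refit$(p,\mathcal A)$**

1. Compute all $u_a$ and $r_a=\|u_a-p\|_a$. Set $c_a=r_a^2/2$ if $r_a\ge4\beta_1$, and $c_a=0$ otherwise.
2. Discard every $a$ with $c_a=0$. If none remains, return $(p,0)$.
3. Set $\lambda_a=1/(2|\mathcal A|)$, and maintain $\ell=\sum_a\lambda_a a$.
4. In each round, multiply $\lambda_a$ by $1+1/q$ for all $a$ with $\sum_i a_i\ell_i^q<c_a/\max_{a'}c_{a'}$. Stop when there is no such $a$.
5. Divide all $\lambda_a$ by $\|\ell\|_\infty$.
6. Return $(p',G)$, where $p'_i=p_i+\sum_a\lambda_a a_i(u_{a,i}-p_i)$ and $G=\sum_a\lambda_a c_a$.

**Lemma 5.** Step 4 has $O(\log^2n)$ rounds, $G\ge0$, and $\|f-p'\|^2\le\|f-p\|^2-G$. Moreover, suppose that $\mathcal A^*\subseteq\mathcal A$ satisfies $\sum_{a\in\mathcal A^*}a\le\mathbf 1$, and that $g$ is affine on the support of each $a\in\mathcal A^*$. Then
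$$G\ge\theta\sum_{a\in\mathcal A^*}\big(\|f-p\|_a^2-\|f-g\|_a^2-25\beta_1^2\big).$$

*Proof.* If $c_a>0$, the Pythagorean theorem gives
$$\|f-p\|_a^2-\|f-u_a\|_a^2=\|\pi_a-p\|_a^2-\|\pi_a-u_a\|_a^2\ge(r_a-\beta_1)^2-\beta_1^2\ge c_a.$$
After Step 5, each $p'_i$ is a convex combination of $p_i$ and the $u_{a,i}$. Convexity of the square gives the decrease by $G$.

For $a\in\mathcal A^*$,
$$\|f-p\|_a^2-\|f-g\|_a^2\le\|\pi_a-p\|_a^2\le(r_a+\beta_1)^2\le4c_a+25\beta_1^2.$$
It remains to count the rounds and to prove $G\ge4\theta\sum_{\mathcal A^*}c_a$. We may assume that some $c_a$ is positive, and rescale so that $\max c_a=1$.

Since $\ell$ only grows, a coefficient that stops growing never restarts. It has stopped once $\lambda_a\ge n^2$, because $a$ has an entry of at least $1/n$. So there are $O(q\log n)$ rounds.

At the end of Step 4, put $P=\sum_i\ell_i^q$ and $L=\|\ell\|_\infty$. The stopping rule gives $P\ge\sum_{\mathcal A^*}c_a$ and $P\ge1$. Hence $L\ge n^{-1/q}\ge1/2$. Coordinates below $L/2$ contribute at most $P/8$ to $P$, so
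$$\sum_i\ell_i^{q+1}\ge\tfrac7{16}LP.$$
Initially this sum is at most $n2^{-q-1}\le1/16\le LP/8$. In one round it grows by at most
$$e(q+1)\sum_i\ell_i^q\,\delta\ell_i\le e(q+1)\sum_a c_a\,\delta\lambda_a.$$
Thus $\sum_a c_a\lambda_a\ge5LP/(16e(q+1))\ge4\theta LP$ before Step 5, and $G\ge4\theta P$. ∎

The main algorithm combines the three sub-algorithms. Its parameters are
$$\gamma=\frac\epsilon{10},\qquad\Lambda=n^{\eta/(2d+2)},\qquad t=\frac{20\Lambda^2T^{1/d}}{\gamma^2},\qquad J=\Big\lceil\frac{\log n}\gamma\Big\rceil.$$

**Algorithm 3: fastCALR$(\boldsymbol{DS},\sigma,T)$**

1. Let $p_i$ be a linear estimate of $f_i$ for every $i$. Set $E=n\beta^2$.
2. Repeat the following *phase* $\lceil\ln n/(\theta\gamma)\rceil$ times:
   - Set $w=\mathbf 1$ and $\tau=4\Lambda E/(\gamma t)+2\beta^2\Lambda\sqrt{n/t}$.
   - For $j=1,\dots,J$:
     - $(\mathcal A,\mathcal Z)\leftarrow$ bracket$(w,t)$;
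     - $(p^{(j)},G_j)\leftarrow$ refit$(p,\mathcal A)$;
     - $U_j\leftarrow$ cover$(p,\mathcal Z,\tau)$;
     - double $w_i$ for every $i\in U_j$.
   - Replace $p$ by the $p^{(j)}$ with the largest $G_j$, and $E$ by $(1-\theta\gamma)E$.
3. Return $\hat f=p$.

### 3.2 Analysis of Error and Time Complexity

**Theorem 1.** For every design, every $f\in\mathbb R^n$ and every $n\le T\le n^d$, fastCALR runs in $O(Tn^\eta)$ time. W.h.p., simultaneously for all integers $1\le s\le T^{1/d}$ and all $g\in\mathcal F_s$,
$$\mathrm{MSE}(\hat f)\le(1+\epsilon)\,\mathrm{MSE}(g)+\frac{\sigma^2\,s\,n^\eta}{\sqrt{nT^{1/d}}}.$$
The same holds when it is run as an SQ algorithm, with $O(Tn^\eta)$ queries.

*Proof.* **Time.** There are $O(\log^2n)$ phases of $O(\log n)$ iterations. Each iteration requests $O(\log n)$ batches of estimates. So Lemma 2 applies with $R=O(\log^4n)$ and $\beta^2=O(\sigma^2\log^5n)$.

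In refit, all Gram matrices of $V$, all estimates and the vector $p'$ come from $O(1)$ uses of (P1). Each round of cover, and each round of Step 4 of refit, also needs $O(1)$ uses. The total time is
$$O(\Lambda t^d\log^5n)=O(T\Lambda^{2d+1}\log^5n)=O(Tn^\eta),$$
and this also bounds the number of estimates. W.h.p. all estimates and all calls of bracket are correct. The rest of the proof is deterministic on that event.

**One phase.** Fix $s$ and $g$, and put
$$A=\|f-g\|^2,\qquad F=s\Lambda\big(10\beta^2\Lambda\sqrt{n/t}+25\beta_1^2\big),\qquad E^*=\frac{A+F}{1-5\gamma}.$$
Consider a phase that starts with $\|\nu\|_1\le E$ and $E\ge E^*$. The vector $\nu$ stays fixed during its $J$ iterations.

By Lemma 4, each iteration has $w(U_j)\le(\Lambda/t+\gamma/2)\|w\|_1\le\gamma\|w\|_1$. The final total weight is thus at most $n(1+\gamma)^J$. An index that belongs to $m$ of the sets $U_j$ has final weight $2^m$, so
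$$m\le\log n+J\log(1+\gamma)\le3\gamma J.$$
By averaging, some iteration $j$ has $\nu(U_j)\le3\gamma E$.

In that iteration, apply (P3) to the areas of $g$. This gives at most $s\Lambda$ inner vectors, forming a list $\mathcal A^*$ with sum $\bar a\le\mathbf 1$. It also gives at most $s\Lambda$ border vectors, counted with repetition, whose sum is at least $\mathbf 1-\bar a$. By Lemma 4,
$$\langle\mathbf 1-\bar a,\nu\rangle\le\nu(U_j)+5s\Lambda\tau.$$
The function $g$ is affine on the support of each member of $\mathcal A^*$, and $\sum_{\mathcal A^*}\|f-g\|_a^2\le A$. Lemma 5 gives
$$G_j\ge\theta\big(\|\nu\|_1-3\gamma E-5s\Lambda\tau-A-25s\Lambda\beta_1^2\big).$$
Since $s\le T^{1/d}$, the first term of $\tau$ contributes at most $\gamma E$ to $5s\Lambda\tau$. Therefore
$$G_j\ge\theta\big(\|\nu\|_1-4\gamma E-A-F\big)\ge\theta\big(\|\nu\|_1-5\gamma E\big).$$
The error after the phase is at most $(1-\theta)\|\nu\|_1+5\theta\gamma E$. More precisely, using the middle expression and $A+F\le(1-5\gamma)E$, it is at most
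$$(1-\theta)E+\theta\big(4\gamma E+(1-5\gamma)E\big)=(1-\theta\gamma)E. \tag{1}$$
Here only the bound $G_j\ge\theta(\|\nu\|_1-4\gamma E-A-F)$ holds for every $E\ge E^*$, and only it is used in (1). The simpler form with $5\gamma E$ requires $A+F\le\gamma E$ and is not needed below.

**All phases.** Initially $\|\nu\|_1\le E$. By (1), this invariant lasts until $E$ first falls below $E^*$. That moment occurs, because the final $E$ is at most $\beta^2<E^*$. By Lemma 5, later phases never increase the error. Hence
$$\|\hat f-f\|^2\le E^*\le(1+\epsilon)(A+F).$$
Since $T\le n^d$, we have $F=O\big(s\Lambda\beta^2\sqrt{n/T^{1/d}}\big)$. Dividing by $n$ proves the theorem. ∎

The next theorem converts fitted values into an explicit CALF. It is proved in Appendices B and C.

**Theorem 2.** Let $n\le T\le n^d$. The following hold w.h.p.

(1) For any $v\in\mathbb R^n$ and $s\le n$, an algorithm shape$(v,s)$ runs in $n(s\log n)^{O(1)}$ time. It returns a CALF $f_H$ with $(s\log n)^{O(1)}$ areas and
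$$\|f_H-v\|^2\le(1+\epsilon)\min_{g\in\mathcal F_s}\|g-v\|^2.$$

(2) Suppose $f\in\mathcal F_s$ for an unknown $s\le T^{1/d}$. In $O(Tn^\eta)+n(s\log n)^{O(1)}$ time, one can find a CALF with $(s\log n)^{O(1)}$ areas and MSE at most $9\sigma^2sn^\eta/\sqrt{nT^{1/d}}$.

(3) If $s$ is a known constant, the conclusion of (2) holds without knowledge of $\sigma$.

### 3.3 A Matching Lower Bound

**Theorem 3.** There is a constant $c=c(d)>0$ with the following property. Let $1\le T\le n^d$, and draw the design uniformly from $[0,1]^d$. With probability $1-o(1)$ over the design, for every randomized SQ algorithm making at most $T$ queries, there are a CALF $f\in\mathcal F_3$ with $M\le1$ and a valid oracle for which
$$\Pr\Big[\mathrm{MSE}(\hat f)\ge\frac{c\,\sigma^2}{\sqrt{nT^{1/d}\log n}}\Big]\ge\frac13.$$

*Proof.* **The slabs.** Put
$$b=\Big\lceil6\sqrt{nT^{1/d}/\log n}\Big\rceil,\qquad\omega=\frac1{2db},\qquad m=n\omega,\qquad L=(2d+1)\log n.$$
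Then $b\le n$ and $m\to\infty$. Write a point as $(x',x^{(d)})$ with $x'\in\mathbb R^{d-1}$. For $v\in\{1,\dots,b\}^d$, define
$$S_v=\{0\le x^{(d)}-\omega\,v\cdot(x',1)\le\omega\}.$$
Each slab has volume $\omega$ inside the cube.

Let $k=\max(1,\|v-v'\|_\infty)$. Inside the cube, $S_v\cap S_{v'}$ has volume at most $4d\omega/k$. This is trivial for $k\le4d$. For larger $k$, a common point satisfies $|(v-v')\cdot(x',1)|\le1$. If some $j<d$ has $|v_j-v'_j|\ge k/(2d)$, this confines $x'_j$, given the other coordinates, to an interval of length at most $4d/k$. Otherwise $|v_d-v_d'|=k$, and there is no common point in the cube.

Let $N(v,v')$ count the design points in $S_v\cap S_{v'}$. A binomial variable $X$ satisfies $\mathbb E2^X\le e^{\mathbb EX}$, so $\Pr[X\ge2\mathbb EX+L]\le2^{-L}$. Thus, with probability at least $1-1/n$, all pairs satisfy
$$N(v,v')\le L+\frac{8dm}{\max(1,\|v-v'\|_\infty)}.$$
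In any set $B$ of indices, the $j$-th nearest member to $v$ has $\max(1,\|v-v'\|_\infty)\ge j^{1/d}/3$. Since $d\ge2$, summing gives, for every nonempty $B$,
$$\frac1{|B|^2}\Big\|\sum_{v\in B}\mathbf 1_{S_v}\Big\|^2\le L+\frac{48dm}{|B|^{1/d}}.\tag{2}$$

Call $v$ *full* if $S_v$ contains at least $m/2$ design points. By the Chebyshev and Markov inequalities, at least half of all $v$ are full with probability at least $1-8/m$. Fix a design with both properties.

**One query.** Put $\mu^2=1/(4L)$ and $f^v=\mu\sigma\mathbf 1_{S_v}$. This CALF has one area and belongs to $\mathcal F_3$.

For a query $\Phi$, let $\delta_i$ be the mean of $\phi_i$ under $N(\mu\sigma,\sigma^2)$ minus its mean under $N(0,\sigma^2)$. The $\chi^2$-divergence between these laws, in either order, is $e^{\mu^2}-1\le2\mu^2$. By Cauchy–Schwarz, $\delta_i^2\le2\mu^2\operatorname{Var}\phi_i$ under either law. Hence $\operatorname{Var}\Phi\ge2L\|\delta\|^2$ under every $f^v$.

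So the mean of $\Phi$ under $f=0$ is a valid answer for $f^v$ unless
$$|\langle\delta,\mathbf 1_{S_v}\rangle|>\sqrt{2L}\,\|\delta\|.$$
In that case, say that the query *exposes* $v$.

Let $B$ be the set of exposed $v$ for which this inner product has a given sign. If $B$ is nonempty, summing over it and applying Cauchy–Schwarz shows that the left side of (2) exceeds $2L$. Therefore
$$|B|^{1/d}<\frac{48dm}{L}\le\frac{12n}{db\log n}\le\frac b{3dT^{1/d}}.$$
Thus $T$ queries expose at most $2b^d/(3d)^d\le b^d/10$ indices, which is at most one fifth of the number of full ones.

**The oracle.** Let the oracle return the mean under $f=0$ whenever that is valid, and the true mean otherwise. Suppose that the algorithm achieves $\|\hat f-f\|^2<\mu^2\sigma^2m/8$ with probability at least $2/3$, for $f=0$ and for every $f^v$.

Run it with the same random choices on $0$ and on $f^v$, for a uniformly random full $v$. With probability at least $1-\frac13-\frac13-\frac15>0$, both runs succeed and the first exposes $v$ in no query. The two runs then have the same output. The triangle inequality gives $\|f^v\|^2<\mu^2\sigma^2m/2$, which contradicts fullness.

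Finally, $\mu^2\sigma^2m/(8n)=\sigma^2/(64dLb)$ has the stated order. ∎

## 4 Conclusion and Future Work

This paper gives a CALR algorithm for arbitrary designs that needs neither separability nor the number of areas. For a bounded number of pieces, its error at budget $T$ is $(nT^{1/d})^{-1/2}$ up to a factor $n^\eta$, and no statistical query algorithm has a better exponent.

Several questions remain. The lower bound is for statistical queries, and it would be valuable to derive it for all algorithms from a standard conjecture. The best dependence on a growing $s$ is not determined here. The hidden constants grow quickly with $d$ and $1/\eta$, and the explicit model uses more areas than the underlying one. Finally, Lemma 2 relies on Gaussian noise, so other noise distributions need a further argument.

# Appendix

## A Details of bracket

The construction first builds a short catalogue of areas, using a cutting tree as in [5]. It then shares the work of summing over them. A run that exceeds its time bound is aborted and counted as a failure.

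**Lemma 6.** For every fixed $\alpha>0$ there is a constant $k\ge d+1$ such that the following holds. Let $Y$ be a multiset of at most $2n$ design points, and let $1\le t\le n^2$. In $O(|Y|+t^dn^\alpha)$ time, one can w.h.p. build a *catalogue* of $O(t^dn^\alpha)$ $k$-areas, some marked *light*, with two properties.

(1) A light area contains at most $|Y|/t$ points of $Y$.

(2) For any $k$-area $\Delta$, one can find in $O(n^\alpha)$ time a cover of $\Delta$ by catalogue members. It consists of $O(n^\alpha)$ pairwise disjoint members contained in $\Delta$ and $O(1)$ light members.

*Proof.* Let $r=n^\delta$ for a small constant $\delta>0$. Draw a sample $S$ of $O(t\log n)$ points from $Y$. Build a tree of areas with root $\mathbb R^d$.

A node containing no point of $S$ is a leaf and is marked light. At any other node $C$, draw a set $N$ of $O(r\log n)$ points from $S\cap C$ and compute its cones. The children of $C$ are its intersections with the $O((r\log n)^d)$ wedges. Also split $\mathbb R^d$ into $r^{O(1)}$ $(d+1)$-areas on which all generators of these cones have constant sign. Their intersections with $C$ are the *atoms* of $C$. The catalogue consists of all atoms and leaves.

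By (W1) and Lemma 1(2), a node of depth $j$ contains at most $|S|/r^j$ points of $S$. The depth is therefore at most $3/\delta+1$, which determines $k$. Property (1) follows from Lemma 1(2), because leaves avoid $S$.

There are at most $r^{jd+1}$ nodes of depth $j$, and each costs $r^{O(1)}(1+|S|/r^j)$. Since $r^j\le r|S|$, the total cost is $t^dr^{O(1)}$. These exponents of $r$ depend only on $d$, so a small enough $\delta$ gives the claimed bounds.

For (2), cover $C\cap\Delta$ recursively, starting at the root. At a leaf, report $C$. Otherwise, locate the cone of each constraint function of $\Delta$. Split space by the signs of the generators of these cones, and treat each resulting area $\Pi$ as follows.

- If $\Pi$ lies in a wedge of one of these cones, recurse into the corresponding child with the query $\Delta\cap\Pi$.
- Otherwise (W2) shows that $\Pi$ lies inside $\Delta$ or is disjoint from it. In the first case, report the atoms of $C$ that lie in $\Pi$.

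Different areas $\Pi$ are disjoint, so by induction the reported atoms are disjoint and lie in $C\cap\Delta$. Together with the reported leaves they cover it. The number of constraints grows by a factor of at most $d+2$ per level. As the depth is constant, there are $O(1)$ calls, each of cost $r^{O(1)}$. ∎

*Proof of Lemma 3.* Replace $x_i$ by $m_i=\lceil nw_i/\|w\|_1\rceil$ copies. Then $1\le m_i\le n$, and there are at most $2n$ copies. Put
$$D=\lceil2/\kappa\rceil,\qquad\alpha=\frac\kappa{4D},\qquad\rho=(2n)^{1/D},\qquad t_j=t\rho^{-j/d}.$$

Apply Lemma 1(3) recursively to obtain a tree with levels $0,\dots,D-1$. Level $j$ has $O(\rho^j)$ nodes $v$, each holding a set $X_v$ of at most $2n\rho^{-j}$ copies. Build a catalogue for $X_v$ with parameter $t_j\ge1$.

**The circuit.** We build an addition circuit whose inputs are the copies. Each gate is identified with its vector of coefficients, which are nonnegative integers. A pair $(I,B)$ of vectors supported on $X_v$ *brackets* an area $C$ if $I$ is the indicator of a subset of $X_v\cap C$, and $I+B\ge1$ on $X_v\cap C$.

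For every member $C$ of the catalogue of $v$, we construct a bracketing pair of gates $(I_v(C),B_v(C))$. Once these exist, any $k$-area $\Delta$ can be bracketed at $v$. Take its cover by disjoint members $C_i$ and light members $L_j$, and set
$$I_v^*(\Delta)=\sum_i I_v(C_i),\qquad B_v^*(\Delta)=\sum_i B_v(C_i)+\sum_j\big(I_v(L_j)+B_v(L_j)\big).\tag{3}$$

At level $D-1$, let $I_v(C)$ be the exact indicator of $X_v\cap C$, and let $B_v(C)=0$. This takes $O(\rho)$ work.

At a higher node, call a child $u$ *crossed* if a constraint hyperplane of $C$ crosses its simplex. There are $O(\rho^{1-1/d})$ crossed children. Every other child lies entirely inside or outside $C$. Set
$$I_v(C)=\sum_{u\text{ uncrossed, inside}}\mathbf 1_{X_u}+\sum_{u\text{ crossed}}I_u^*(C),\qquad B_v(C)=\sum_{u\text{ crossed}}B_u^*(C).$$
The sets $X_u$ partition $X_v$, so this pair brackets $C$.

**Size.** Each pair takes $O(\rho n^\alpha)$ time and wires. Level $j$ therefore costs
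$$O(\rho^j\cdot t_j^dn^\alpha\cdot\rho n^\alpha)=O(t^d\rho n^{2\alpha})=O(\Lambda t^d).$$
Since $t^d\ge n$, building the partition tree fits in the same bound.

**Borders.** Let $e_j$ and $e'_j$ be the largest values of $\|B_v(C)\|_1$ and $\|B_v(C)\|_\infty$ at level $j$. Both vanish at level $D-1$. A light area at level $j$ holds at most $(2n/t)\rho^{-j(1-1/d)}$ copies. Different children have disjoint supports. Hence
$$e_j\le O(\rho^{1-1/d})\Big(n^\alpha e_{j+1}+\frac nt\rho^{-(j+1)(1-1/d)}\Big),\qquad e'_j\le O(n^\alpha)(e'_{j+1}+1).$$
By downward induction, $e_j=O\big(n^{\alpha(D-j)}(n/t)\rho^{-j(1-1/d)}\big)$. In particular, $e_0=O(n^{\kappa/4}n/t)$ and $e'_0=O(n^{\kappa/4})$.

At the root, take all $I(C)$ as inner vectors. Take all $B(C)$, and all $I(L)+B(L)$ with $L$ light, as border vectors. Every border vector $u$ satisfies $\|u\|_1\le\Lambda n/t$ and $\|u\|_\infty\le\Lambda$. Equation (3) gives (P3) on the copies.

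**Back to the design.** Replace each vector $u$ by $\bar u\in\mathbb R^n$, where $\bar u_i$ is its average over the $m_i$ copies of $x_i$. Averaging preserves (P3) and the bounds on the largest entry. Nonzero entries are at least $1/n$. Since $\sum_i m_i\bar u_i=\|u\|_1$,
$$\langle\bar u,w\rangle\le\|u\|_1\|w\|_1/n,\qquad\|\bar u\|^2\le\|u\|_\infty\|u\|_1.$$
This proves (P2).

To obtain all inner products with a vector $v$, feed $v_i/m_i$ into every copy of $x_i$ and evaluate the circuit. To obtain a linear combination, propagate its coefficients backwards through the circuit and average over the copies. This proves (P1). ∎

## B Details of shape

*Proof of Theorem 2(1).* Maintain a set $\mathcal G$ of affine functions, initially empty. A *cell* is a class of design points with the same signs under $\mathcal G$. The current fit $f_H$ is the affine least-squares fit to $v$ on each cell.

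Let $\gamma=\epsilon/10$ and $r=s(d+1)^3(1+\ln n)/\gamma$. A *refinement* with weights $w$ samples $O(r\log n)$ points in proportion to $w$. It adds the generators of their cones to $\mathcal G$ and recomputes $f_H$.

Fix a minimizing $g\in\mathcal F_s$, and let $A=\|g-v\|^2$. Call a cell *pure* if it lies in one area of $g$. The cones of the constraint functions of $g$ have at most $s(d+1)^3$ wedges. After a refinement, each cell is inside or outside each wedge. By (W2), the cells outside all these wedges are pure. By (W1) and Lemma 1(2), w.h.p. the impure cells have total weight at most
$$\gamma\|w\|_1/(1+\ln n).\tag{4}$$

The algorithm has two stages of $\lceil\log n\rceil+1$ refinements each.

In the first stage, order the points by decreasing residual sum of squares of their cells, and give the $j$-th point weight $1/j$. Call a point *bad* if its cell has residual sum greater than $A$. Refinement creates no bad points, and pure cells contain none. If there are $b$ bad points, they come first, so each has weight at least $1/b$. Since $\|w\|_1\le1+\ln n$, (4) shows that at most $\gamma b$ stay bad. At the end of the stage no point is bad, and $\|f_H-v\|^2\le nA$.

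In the second stage, use the squared residuals as weights, and stop if they all vanish. Compare the new fit with $g$ on pure cells and with the old fit on the others. By (4), the new error is at most $A$ plus $\gamma$ times the old error. The final error is at most $A/(1-\gamma)+\gamma A\le(1+\epsilon)A$.

We have $|\mathcal G|=(s\log n)^{O(1)}$, and there are $O(|\mathcal G|^d)$ cells. This gives the bounds on time and size.

To obtain closed areas, let $\delta$ be the least nonzero value of $|u(x_i)|$ over $u\in\mathcal G$ and all $i$. In the sign conditions of each cell, replace $u>0$ by $u\ge\delta$ and $u<0$ by $u\le-\delta$. The resulting polyhedra are closed and disjoint, and contain the same design points. With default function zero, they define a CALF. ∎

*Proof of Theorem 2(2).* Let $b=\sigma^2n^\eta\sqrt{n/T^{1/d}}$. Theorem 1 gives $\|\hat f-f\|^2\le sb$. Run shape$(\hat f,s')$ for $s'=1,2,4,\dots$, capped at $n$, until $\|f_H-\hat f\|^2\le2s'b$. By part (1), this stops with $s'\le2s$. The triangle inequality gives $\|f_H-f\|\le3\sqrt{sb}$. ∎

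## C Unknown Noise Variance

*Proof of Theorem 2(3).* Use fastCALR with $\eta'=\min(\eta/2,1/(2d))$, and put
$$\rho=n^{\eta'}/\sqrt{nT^{1/d}},\qquad\omega=\log n/\sqrt n,$$
so that $\rho\le\omega$. For a trial variance $u$, let $h_u$ be the result of running fastCALR with variance $u$ and then shape with parameter $s$. Trial values are rounded down to the grid $\{(1+1/n)^j:j\in\mathbb Z\}$, and each is run at most once. The interval $[\sigma^2/3,\sigma^2]$ contains $O(n)$ grid values, so a union bound covers adaptive choices among them. The following three facts hold w.h.p.

**(a)** Every possible output $h$ of shape satisfies
$$\Big|\|y-h\|^2-\|\xi\|^2-\|h-f\|^2\Big|\le\tfrac12\|h-f\|^2+\sigma^2\log^{O(1)}n.$$
Indeed, there are $n^{O(|\mathcal G|)}$ possible partitions into cells. So $h-f$ lies in one of $\exp(\log^{O(1)}n)$ fixed subspaces of dimension $\log^{O(1)}n$. The projection of $\xi$ on each has squared norm at most $\sigma^2\log^{O(1)}n$, which bounds the cross term.

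Also $\|\xi\|^2/n$ lies within $\omega\sigma^2$ of $\sigma^2$. Thus the computable number $W(h)=(1+3\omega)\|y-h\|^2/n$ satisfies
$$\sigma^2\le W(h)\le\sigma^2+O\big(\omega\sigma^2+\mathrm{MSE}(h)\big).$$

**(b)** If $\sigma^2/3\le u\le\sigma^2$, then $\mathrm{MSE}(h_u)=O(\sigma^2-u+\rho\sigma^2)$. To see this, regard $y$ as a signal $f'=f+N(0,(\sigma^2-u)I)$ observed with independent noise of variance $u$. Then $\|f'-f\|^2\le2n(\sigma^2-u)$. Apply Theorem 1 to $f'$ with $g=f$, followed by Theorem 2(1).

**(c)** If $(1-2/\sqrt n)\sigma^2\le u\le\sigma^2$, then $\mathrm{MSE}(h_u)=O(\rho\sigma^2)$. This holds w.h.p. when $y\sim N(f,uI)$. The density of $N(f,\sigma^2I)$ relative to that law has second moment $(1-(\sigma^2/u-1)^2)^{-n/2}=O(1)$. So Cauchy–Schwarz transfers the guarantee.

Now maintain an interval $[\bar u-L,\bar u]$ containing $\sigma^2$. Start with $\bar u=L=W(\mathrm{shape}(y,s))$, which lies in $[\sigma^2,3\sigma^2]$. Let $C$ be a large constant.

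While $L\ge C\omega\bar u$, try the positive values among $\bar u-jL/C$, $j=0,\dots,C$. After rounding, one of them lies below $\sigma^2$ by at most $L/C+\sigma^2/n$. By (a) and (b), the least of $\bar u$ and the numbers $W(h_u)$ lies in $[\sigma^2,\sigma^2+L/2]$. Make it the new $\bar u$, and halve $L$.

This loop ends after $O(\log n)$ rounds. Then try $O(\log n)$ values at spacing $\bar u/(3\sqrt n)$ spanning the interval. One of them satisfies (c). Return the $h_u$ with the least $\|y-h_u\|$. By (a), its MSE is $O(\rho\sigma^2)$.

There are $O(\log n)$ runs in total, so the time and the error are within the stated bounds. ∎
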